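\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\bR{\mathbb{R}} \def\bS{\mathbb{S}}
\def\cA{\mathcal{A}} \def\cP{\mathcal{P}} \def\cG{\mathcal{G}}

\title{The Shape of the Value Functions in Least-Squares Constrained Nuclear Norm Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which functions occur as the value functions of level set methods. For a fixed operator of rank $p$, we show that there are $p$ slopes, independent of the data, such that every Pareto curve is within a factor $1+1/\sqrt2$ of the polygon formed by its supporting lines with these slopes. Conversely, every polygon with these slopes is a Pareto curve up to an absolute factor. Thus the nuclear norm problem, or the same problem with any other norm, has the Pareto curves of a single diagonal ridge problem, up to an absolute factor. The slopes are min-max nonlinear singular values of the operator. We prove that every nonlinear singular value is within a factor $\sqrt3$ of one of them, and that $\sqrt3$ is optimal. When the underlying convex set may vary, we obtain an exact answer: the derivative bounds of Ma, Ma and Sun characterize the projection norm functions, and all of these are realized in the plane.
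\end{abstract}

\section{Introduction}

This paper concerns the trade-off between fit and nuclear norm in the problem
\begin{equation}\label{CP}\tag{CP($\varrho$)}
V(\varrho):=\min_{X\in\bR^{m\times n}}\{\|X\|_*\mid \|\cA X-b\|\leqslant\varrho\},
\end{equation}
where $\cA:\bR^{m\times n}\to\bR^p$ is linear and $0<\varrho<\|b\|$. We take $\cA$ to be surjective, so that $p$ is its rank. This is no restriction, since the component of $b$ orthogonal to the range only adds a constant to the squared residual.

Level set methods reduce \eqref{CP} to a scalar equation. The method of van den Berg and Friedlander \cite{BF08,BF11} solves $\phi(\tau)=\varrho$, where $\phi(\tau):=\min\{\|\cA X-b\|\mid\|X\|_*\leqslant\tau\}$. The graph of $\phi$ is the \emph{Pareto curve}. It bounds the region
\[
\cP(b):=\{(\varrho,\tau)\mid \|\cA X-b\|\leqslant\varrho\text{ and }\|X\|_*\leqslant\tau\text{ for some }X\}.
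\]
The methods in \cite{LST,MMS} solve $\varphi(\lambda):=\|\cA X(\lambda)-b\|=\varrho$ instead, where $X(\lambda)$ is a solution of
\begin{equation}\label{LS}\tag{LS($\lambda$)}
\min_X\ f_\lambda(X):=\lambda\|X\|_*+\tfrac12\|\cA X-b\|^2 .
\end{equation}
One has $\varphi(\lambda)=\|\Pi_{\lambda Q}(b)\|$ with $Q:=\{z\mid\|\cA^*z\|_2\leqslant1\}$.

To analyze the secant method, Ma, Ma and Sun study the \emph{projection norm function} $\psi(\lambda):=\|\Pi_{\lambda C}(b)\|$ of any closed convex set $C\ni0$ with $0<\Upsilon(b\mid C)<+\infty$, where $\Upsilon$ is the gauge. Write $y=\Pi_{\lambda C}(b)$ and $x=b-y$. They prove \cite[Lemma 1 and Theorem 1]{MMS} that
\begin{equation}\label{eq:MMS}
0<\frac{\langle x,y\rangle^2}{\lambda\|y\|\|x\|^2}\leqslant\psi'(\lambda)\leqslant\frac{\|y\|}{\lambda}
\end{equation}
wherever $\psi$ is differentiable in $(0,\Upsilon(b\mid C))$.

We ask the inverse question: \emph{which value functions actually occur?} It has two versions. If the set may vary, is \eqref{eq:MMS} the only restriction? If $\cA$ is fixed and only $b$ varies, which Pareto curves can arise? The second version turns out to be governed by the data $b$ for which the two bounds in \eqref{eq:MMS} coincide. These are the multiples of the nonlinear singular vectors of Benning and Burger \cite{BB13}.

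For ridge regression, the Pareto curves can be read off from the singular value decomposition, as in the analysis of the L-curve \cite{Han}. For a general norm, the curve is known to be convex and differentiable \cite{BF08,BF11}, but it can be complicated. A Lasso path with $p$ variables may have $(3^p+1)/2$ pieces \cite{MY}, and the approximation grids of \cite{MY,NLFST} grow with the logarithm of the range of $\lambda$. Nonlinear singular vectors give explicit solutions under additional assumptions on the data or on the regularizer \cite{BB13,BB19,BBCN}. To our knowledge, they have not been shown to control the Pareto curves of arbitrary data for an arbitrary norm. It is also known that min-max values need not exhaust a nonlinear spectrum; see the survey \cite{DTZ}. We know of no earlier dimension-free bound on how far the remaining values can be from them.

Our results are the following.
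\begin{enumerate}
\item The bounds \eqref{eq:MMS}, written in terms of $\psi$ alone, characterize the projection norm functions. Each such function comes from a convex set in $\bR^2$ (Theorem \ref{th:converse}).

\item Every $\cA$ has min-max singular values $c_1\leqslant\dots\leqslant c_p$. For every $b$, the supporting lines $\tau+c_k\varrho=\mathrm{const}$ determine $\cP(b)$ within the factor $1+1/\sqrt2<1.71$ (Theorem \ref{th:polygon}). Every polygon with these slopes is realized within the factor $12$ (Theorem \ref{th:realize}). There may be far more than $p$ singular values, but each is within the optimal factor $\sqrt3$ of some $c_k$ (Theorem \ref{th:enclosure}). All of this holds for any norm in place of $\|\cdot\|_*$. If the residual is also measured in an arbitrary norm, the optimal constants in Theorems \ref{th:polygon} and \ref{th:enclosure} become $2$ and $3$ (Theorem \ref{th:general}).

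\item Given the $c_k$, at most $\log_2p+2$ subproblems \eqref{LS} produce a matrix with $\|\cA X-b\|\leqslant3\varrho$ and $\|X\|_*\leqslant3V(\varrho)$, whatever the conditioning. For matrix regression and matrix completion we give explicit slopes that can replace the $c_k$ at the cost of a factor $\sqrt2$.
\end{enumerate}

Section 2 introduces the singular values. Section 3 answers the first version of the question, and Section 4 answers the second. Section 5 contains the level set method and the two applications, and Section 6 lists what remains open.

\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, $\Pi_C$ for the projection onto $C$, and $\Upsilon(x\mid C):=\inf\{\lambda\geqslant0\mid x\in\lambda C\}$. The unit sphere of $\bR^k$ is $\bS^{k-1}$. A map $\gamma$ is odd if $\gamma(-\theta)=-\gamma(\theta)$. Our regions in $\bR^2_+$ are closed upward, so multiplication by $\kappa\geqslant1$ makes them smaller. Accordingly, $\kappa\cG\subset\cP\subset\cG$ means that $\cP$ and $\cG$ agree within the factor $\kappa$.

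\section{Preliminaries}

Define a pair of dual norms on $\bR^p$ by
\[
N(x):=\min\{\|X\|_*\mid\cA X=x\},\qquad N^*(z):=\|\cA^*z\|_2 .
\]
Then $Q$ is the unit ball of $N^*$, and $N$ is the support function of $Q$. The general results below use only that $N$ is a norm. For examples, note that $\cA X=\sum_iX_{ii}a_i$ gives $Q=\{z\mid|\langle a_i,z\rangle|\leqslant1\ \forall i\}$. Hence every full-dimensional polytope that is symmetric about $0$ is the set $Q$ of a nuclear norm problem.

The supporting lines of $\cP(b)$ are described by
\begin{equation}\label{eq:K}
K_b(t):=\min_x\{N(x)+t\|b-x\|\}=\max\{\langle b,z\rangle\mid z\in Q,\ \|z\|\leqslant t\},\qquad t>0,
\end{equation}
where the equality is convex duality. This is the $K$-functional of interpolation theory \cite{BK}. It is concave and nondecreasing, and $K_b(t)/t$ is nonincreasing. The set $\cP(b)$ is closed, convex and closed upward, and it meets both axes. By separation,
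\begin{equation}\label{eq:P}
\cP(b)=\{(\varrho,\tau)\in\bR^2_+\mid\tau+t\varrho\geqslant K_b(t)\ \text{ for all }t>0\}.
\end{equation}

\begin{definition}
For a finite set $T\subset(0,+\infty)$, let
\[
\cG_T(b):=\{(\varrho,\tau)\in\bR^2_+\mid\tau+t\varrho\geqslant K_b(t)\ \text{ for all }t\in T\}\supset\cP(b).
\]
We call $T$ a \emph{$\kappa$-grid} if $\kappa\,\cG_T(b)\subset\cP(b)$ for every $b\in\bR^p$.
\end{definition}

Every unit vector $u$ satisfies $N(u)N^*(u)\geqslant1$.

\begin{definition}
A vector $u\in\bS^{p-1}$ is \emph{singular} if $N(u)N^*(u)=1$. Its \emph{singular value} is $\sigma=N(u)$. The compact set of all singular values is denoted by $\Sigma$.
\end{definition}

Equivalently, $\sigma u\in\partial N(u)$, that is, $u=\cA X$ with $\sigma\cA^*\cA X\in\partial\|X\|_*$. This is the definition in \cite{BB13}. For such $u$, formula \eqref{eq:K} gives $K_u(t)=\min\{t,\sigma\}$. For $C=Q$, the bounds in \eqref{eq:MMS} coincide exactly when $x$ and $y$ are parallel. Since $y/\lambda\in\partial N(x)$, this happens exactly when $b/\|b\|$ is singular.

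Following the min-max scheme of Dr\'abek and Robinson \cite{DR}, set
\begin{equation}\label{eq:ck}
c_k:=\inf\Big\{\max_{\theta}N(\gamma(\theta))\ \Big|\ \gamma:\bS^{k-1}\to\bS^{p-1}\text{ odd and continuous}\Big\},\qquad k=1,\dots,p.
\end{equation}
Restriction to an equator shows that $c_1\leqslant\dots\leqslant c_p$. By the Borsuk--Ulam theorem \cite{Mat}, an odd continuous map from a sphere to itself is onto. Therefore
\begin{equation}\label{eq:ends}
c_1=\min_{\bS^{p-1}}N,\qquad c_p=\max_{\bS^{p-1}}N .
\end{equation}
These are the inradius and the circumradius of $Q$.

The next fact is an instance of the Lusternik--Schnirelmann principle. Because $N$ is nonsmooth, we include a proof, with the proximal power iteration of \cite{BHPG} as the deformation.

\begin{proposition}\label{prop:ck}
Each $c_k$ belongs to $\Sigma$.
\end{proposition}

\begin{proof}
Fix $0<\lambda<1/c_p$. For $w\in\bS^{p-1}$, let $y=\Pi_{\lambda Q}(w)$ and $x=w-y\neq0$, and put $F(w):=x/\|x\|$. The map $F$ is odd and continuous. Let $q:=\langle x,y\rangle=\lambda N(x)>0$. We have
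\[
\|x\|^2(q+\|y\|^2)^2-q^2\|x+y\|^2=(2q+\|y\|^2)(\|x\|^2\|y\|^2-q^2)\geqslant0 .
\]
Since $\|x+y\|=1$, it follows that
\[
\lambda N(F(w))=q/\|x\|\leqslant q+\|y\|^2=\langle w,y\rangle\leqslant\lambda N(w).
\]
If equality holds throughout, then $y$ is parallel to $w$ and $y=\lambda N(w)w$. As $y\in\lambda Q$, the vector $w$ is then singular.

Suppose that $c_k\notin\Sigma$, and choose $\varepsilon>0$ with $[c_k-\varepsilon,c_k+\varepsilon]\cap\Sigma=\emptyset$. On the compact set $\{w\in\bS^{p-1}\mid|N(w)-c_k|\leqslant\varepsilon\}$, the function $N-N\circ F$ has a positive minimum. Hence some iterate $F^j$ maps $\{N\leqslant c_k+\varepsilon\}$ into $\{N<c_k-\varepsilon\}$. Composing $F^j$ with a nearly optimal $\gamma$ contradicts \eqref{eq:ck}.
\end{proof}

\section{The value functions $\psi(\lambda)$ of closed convex sets}

In this section the set $C$ is free to vary. For a locally Lipschitz function $\psi$ on $(0,\bar\lambda]$, define
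\begin{equation}\label{eq:tauchi}
\tau(\lambda):=\int_\lambda^{\bar\lambda}\frac{\psi(s)\psi'(s)}{s}\,ds,\qquad
\chi(\lambda):=2\int_\lambda^{\bar\lambda}\tau(s)\,ds .
\end{equation}

\begin{theorem}\label{th:converse}
For $\psi:(0,\bar\lambda]\to(0,+\infty)$, the following are equivalent.

(i) In some Euclidean space there are a closed convex set $C\ni0$ and a vector $b$ such that $\Upsilon(b\mid C)=\bar\lambda$ and $\psi(\lambda)=\|\Pi_{\lambda C}(b)\|$.

(ii) The function $\psi$ is locally Lipschitz and strictly increasing, and almost everywhere
\begin{equation}\label{eq:char}
\frac{\tau^2}{\chi}\leqslant\frac{\psi\psi'}{\lambda}\leqslant\frac{\psi^2}{\lambda^2}.
\end{equation}

(iii) Statement (i) holds in $\bR^2$.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). The curve $y(\lambda)=\lambda\Pi_C(b/\lambda)$ is locally Lipschitz. Let $x=b-y$ and $\tilde\tau=\langle x,y\rangle/\lambda$. Differentiating $\|x\|^2=\lambda^2\operatorname{dist}(b/\lambda,C)^2$ gives $(\|x\|^2)'=-2\tilde\tau$. Differentiating $\|b\|^2=\|x\|^2+2\lambda\tilde\tau+\psi^2$ then gives $\lambda\tilde\tau'=-\psi\psi'$ almost everywhere. Since $x(\bar\lambda)=0$, we get $\tilde\tau=\tau$ and $\|x\|^2=\chi$. Now \eqref{eq:MMS} yields both \eqref{eq:char} and the strict monotonicity.

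(ii)$\Rightarrow$(iii). On $(0,\bar\lambda)$ the functions $d:=\sqrt\chi$ and $h:=\tau/d$ are positive and locally Lipschitz. By \eqref{eq:char},
\[
d'=-h,\qquad h'=\frac{h^2-\psi\psi'/\lambda}{d}\leqslant0,\qquad \lambda h\leqslant\psi .
\]
By \eqref{eq:tauchi}, the function $\chi+2\lambda\tau+\psi^2$ is constant, with value $\ell^2$ for $\ell:=\psi(\bar\lambda)$. Hence $(d+\lambda h)^2\leqslant\ell^2$, and we can define $\theta(\lambda)\in[0,\pi/2)$ by
\[
\ell\cos\theta=d+\lambda h .
\]
The right side has derivative $\lambda h'\leqslant0$, so $\theta$ is nondecreasing. Put
\[
b:=(\ell,0),\quad e:=(\cos\theta,-\sin\theta),\quad e^\perp:=(\sin\theta,\cos\theta),\quad z:=(b-d\,e)/\lambda .
\]
Direct computation gives
\[
\langle e,z\rangle=h,\qquad\langle e^\perp,z\rangle=\ell\sin\theta/\lambda,\qquad\|z\|=\psi/\lambda .
\]

On the initial interval where $\theta=0$, if there is one, $h$ and $z=h\,e$ are constant. Where $\theta>0$, all these functions are locally Lipschitz, and
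\[
\langle e',z\rangle=-\theta'\ell\sin\theta/\lambda=h' .
\]
Differentiating $\langle e,z\rangle=h$ therefore shows that $z'=\omega e^\perp$ for a scalar function $\omega$. The function $\|z\|=\psi/\lambda$ is nonincreasing and $\langle e^\perp,z\rangle>0$, so $\omega\leqslant0$. For fixed $s$, the derivative
\[
\frac{d}{d\lambda}\langle e(s),z(\lambda)\rangle=\omega(\lambda)\sin\big(\theta(\lambda)-\theta(s)\big)
\]
is nonnegative for $\lambda<s$ and nonpositive for $\lambda>s$. Since $z$ is continuous, every $z(\lambda)$ lies in
\[
C:=\{\zeta\in\bR^2\mid\langle e(s),\zeta\rangle\leqslant h(s)\ \text{ for all }s\in(0,\bar\lambda)\}\ni0 .
\]
The vector $b-\lambda z(\lambda)=d(\lambda)e(\lambda)$ is an outer normal of $C$ at $z(\lambda)$. Hence $\Pi_{\lambda C}(b)=\lambda z(\lambda)$, which has norm $\psi(\lambda)$. Finally, $\operatorname{dist}(b,\lambda C)=d(\lambda)$ is positive for $\lambda<\bar\lambda$ and tends to $0$ as $\lambda\uparrow\bar\lambda$. So $\Upsilon(b\mid C)=\bar\lambda$.

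The implication (iii)$\Rightarrow$(i) is trivial.
\end{proof}

For general convex sets, then, dimensions beyond two add no new value functions. For norms the dimension matters, as we show next.

\section{The Pareto curves of \eqref{CP} for a fixed operator}

We first locate the singular values. We then approximate every Pareto region by a polygon, prove the converse, and treat other norms for the residual.

\subsection{Location of the singular values}

In the Courant--Fischer principle one may adjoin a vector to a subspace. The following lemma does the same for odd spheres.

\begin{lemma}\label{lm:susp}
Let $1\leqslant k<p$, $\alpha>c_k$ and $u\in\bR^p$. There is a unit vector $w$ with $N(w)\leqslant\alpha$ such that either $u\in\bR w$, or some nonzero $v\in\operatorname{span}\{u,w\}$ satisfies $N(v)\geqslant c_{k+1}\|v\|$.
\end{lemma}

\begin{proof}
Choose $\gamma$ in \eqref{eq:ck} with $N\circ\gamma\leqslant\alpha$. If $u$ is a multiple of a value of $\gamma$, we are done. Otherwise, extend $\gamma$ to $\bR^k$ by positive homogeneity. The odd continuous map $(\theta,\eta)\mapsto\gamma(\theta)+\eta u$ has no zero on $\bS^k\subset\bR^k\times\bR$. After normalization it is admissible for $c_{k+1}$. So one of its values $v$ satisfies $N(v)\geqslant c_{k+1}\|v\|$, and $v$ lies in the span of $u$ and some $w\in\gamma(\bS^{k-1})$.
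\end{proof}

\begin{theorem}\label{th:enclosure}
For every unit vector $u$, the interval
\[
\Big[\frac{1}{\sqrt3\,N^*(u)},\ \sqrt3\,N(u)\Big]
\]
contains one of $c_1,\dots,c_p$. In particular, every singular value is within a factor $\sqrt3$ of some $c_k$. This factor is optimal.
\end{theorem}

\begin{proof}
Let $\alpha$ be the left endpoint, so that $\alpha\leqslant N(u)/\sqrt3$. Suppose that the interval contains no $c_k$. Since $c_1\leqslant N(u)\leqslant c_p$, there is $k$ with $c_k<\alpha$ and $c_{k+1}>\sqrt3N(u)$.

Take $w$ from Lemma \ref{lm:susp}. Then $|\langle u,w\rangle|\leqslant N^*(u)N(w)\leqslant1/\sqrt3$, so $u\notin\bR w$. For $v=\xi w+\eta u$ we have
\[
3\|v\|^2-\frac{N(v)^2}{N(u)^2}
\geqslant3\xi^2+3\eta^2-2\sqrt3|\xi\eta|-\Big(\frac{|\xi|}{\sqrt3}+|\eta|\Big)^2
=2\Big(\frac{2|\xi|}{\sqrt3}-|\eta|\Big)^2\geqslant0 .
\]
Thus $N(v)<c_{k+1}\|v\|$ for every nonzero $v\in\operatorname{span}\{u,w\}$, contrary to the lemma.

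For optimality, let $Q=\{z\in\bR^2\mid|z_1|\leqslant1,\ |z_1+\sqrt2z_2|\leqslant1\}$. Its vertices are $\pm(1,0)$ and $\pm(1,-\sqrt2)$. The vector $(1,0)$ is singular with value $1$, whereas \eqref{eq:ends} gives $c_1=1/\sqrt3$ and $c_2=\sqrt3$.
\end{proof}

\subsection{Approximation by a polygon with fixed slopes}

The next lemma takes the place of a truncated singular value decomposition.

\begin{lemma}\label{lm:trunc}
For $1\leqslant k<p$ and $u\in\bR^p$, there is $u'\in\bR^p$ with
\[
N(u')\leqslant c_k\|u\|,\qquad\|u-u'\|\leqslant\frac{N(u)+c_k\|u\|}{c_{k+1}} .
\]
\end{lemma}

\begin{proof}
We may assume that $\|u\|=1$. By compactness, it suffices to prove both bounds with $c_k$ replaced by an arbitrary $\alpha>c_k$. Take $w$ from Lemma \ref{lm:susp} and let $u'=\langle u,w\rangle w$, so that $N(u')\leqslant\alpha$.

Put $s:=\|u-u'\|$, and suppose that $s>0$. The number $s$ is the distance from $u$ to $\bR w$, and also the distance from $w$ to $\bR u$. Hence the vector $v=\xi w+\eta u$ of Lemma \ref{lm:susp} satisfies
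\[
c_{k+1}\,s\max\{|\xi|,|\eta|\}\leqslant c_{k+1}\|v\|\leqslant N(v)\leqslant(\alpha+N(u))\max\{|\xi|,|\eta|\}.
\]
This is the required bound on $s$.
\end{proof}

\begin{lemma}\label{lm:corner}
If $c_k<c_{k+1}$, then for every $b$ there is $x\in\bR^p$ with
\[
N(x)\leqslant K_b(c_k),\qquad\|b-x\|\leqslant\frac{K_b(c_k)+K_b(c_{k+1})}{c_{k+1}} .
\]
\end{lemma}

\begin{proof}
Write $\alpha=c_k$ and $\beta=c_{k+1}$. Let $x_\alpha,x_\beta$ attain the minimum in \eqref{eq:K} for $t=\alpha,\beta$, and let $y_\alpha=b-x_\alpha$ and $y_\beta=b-x_\beta$. Optimality gives
\[
\alpha(\|y_\alpha\|-\|y_\beta\|)\leqslant N(x_\beta)-N(x_\alpha)\leqslant\beta(\|y_\alpha\|-\|y_\beta\|),
\]
so $N(x_\alpha)\leqslant N(x_\beta)$. The point $x_\beta$ is the projection of $b$ onto the ball $\{N\leqslant N(x_\beta)\}$, and this ball contains $x_\alpha$. By nonexpansiveness, $u:=x_\beta-x_\alpha$ satisfies $\|u\|\leqslant\|y_\alpha\|$.

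Take $u'$ from Lemma \ref{lm:trunc} and let $x:=x_\alpha+u'$. Then $N(x)\leqslant N(x_\alpha)+\alpha\|y_\alpha\|=K_b(\alpha)$. Since $b-x=y_\beta+(u-u')$,
\[
\beta\|b-x\|\leqslant\beta\|y_\beta\|+N(x_\beta)+N(x_\alpha)+\alpha\|y_\alpha\|=K_b(\beta)+K_b(\alpha).\qedhere
\]
\end{proof}

\begin{theorem}\label{th:polygon}
Let $T=\{c_1,\dots,c_p\}$ and $\kappa_0:=1+1/\sqrt2$. Then
\[
\kappa_0\,\cG_T(b)\subset\cP(b)\subset\cG_T(b)\qquad\text{for every }b\in\bR^p .
\]
The statement becomes false if $\kappa_0$ is replaced by $1.52$.
\end{theorem}

\begin{proof}
Let $b\neq0$, $(\varrho,\tau)\in\cG_T(b)$ and $t>0$. Put $S:=\tau+t\varrho>0$ and $K:=K_b$. By \eqref{eq:P}, we must show that $K(t)\leqslant\kappa_0S$.

If $t\leqslant c_1$, then \eqref{eq:ends} gives $K(t)=t\|b\|=(t/c_1)K(c_1)\leqslant S$. If $t\geqslant c_p$, it gives $K(t)=N(b)=K(c_p)\leqslant S$. The case $t\in T$ is trivial. So let $c_k<t<c_{k+1}$, and set
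\begin{equation}\label{eq:norm}
a:=\frac{c_k}{t},\quad\theta:=\frac{t}{c_{k+1}},\quad\mu:=\frac{\tau}{S},\quad\nu:=1-\mu,\quad\varepsilon:=\frac{K(t)}{S}-1 .
\end{equation}
We may assume that $\varepsilon>0$. Membership in $\cG_T(b)$ gives
\begin{equation}\label{eq:member}
K(c_k)\leqslant S(\mu+a\nu),\qquad\theta K(c_{k+1})\leqslant S(\theta\mu+\nu).
\end{equation}
Combining these with $K(t)\leqslant K(c_k)/a$ and $K(t)\leqslant K(c_{k+1})$, we obtain
\begin{equation}\label{eq:atheta}
a\leqslant\frac{\mu}{\varepsilon+\mu},\qquad\theta\leqslant\frac{\nu}{\varepsilon+\nu}.
\end{equation}
Lemma \ref{lm:corner} gives $K(t)\leqslant(1+\theta)K(c_k)+\theta K(c_{k+1})$. Using \eqref{eq:member}, \eqref{eq:atheta} and $\mu\nu\leqslant1/4$ in turn, we get
\[
\varepsilon\leqslant2\theta\mu+a(1+\theta)\nu
\leqslant\frac{\mu\nu(3\varepsilon+2)}{\varepsilon^2+\varepsilon+\mu\nu}
\leqslant\frac{3\varepsilon+2}{(2\varepsilon+1)^2}.
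\]
This rearranges to $(\varepsilon+1)(2\varepsilon^2-1)\leqslant0$, so $\varepsilon\leqslant1/\sqrt2$.

For the last assertion, let $Q$ have the vertices $\pm(1,\delta)$ and $\pm(1+\sqrt2,-\delta)$, and let $b=(\sqrt2,1/\delta)$. Then $c_1\leqslant\delta$ and $c_2\geqslant1+\sqrt2$, and
\[
K(c_1)\leqslant\delta\|b\|=\sqrt{1+2\delta^2},\qquad K(c_2)=N(b)=1+\sqrt2 .
\]
Hence $(2-\sqrt2,\sqrt{1+2\delta^2})\in\cG_T(b)$. On the other hand, $z=(1,\delta)$ in \eqref{eq:K} gives $K(\sqrt{1+\delta^2})\geqslant1+\sqrt2$. Letting $\delta\downarrow0$ shows that any valid constant is at least $(1+\sqrt2)/(3-\sqrt2)>1.52$.
\end{proof}

Up to constant factors, no other choice of slopes is possible.

\begin{corollary}\label{cor:grid}
Let $T$ be a finite set. If every $c_k$ is within a factor $\omega$ of a point of $T$, then $T$ is an $\omega\kappa_0$-grid. Conversely, if $T$ is a $\kappa$-grid, then every singular value is within a factor $2\kappa$ of a point of $T$.
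\end{corollary}

\begin{proof}
Let $(\varrho,\tau)\in\cG_T(b)$, and let $s\in T$ be within the factor $\omega$ of $c_k$. If $s\geqslant c_k$, then $\omega(\tau+c_k\varrho)\geqslant K_b(s)\geqslant K_b(c_k)$. If $s<c_k$, then $\omega(\tau+c_k\varrho)\geqslant\omega K_b(s)\geqslant K_b(c_k)$. Theorem \ref{th:polygon} now applies to $\omega(\varrho,\tau)$.

For the converse, let $u$ be singular with value $\sigma$, and suppose that $T$ misses $(\sigma/\omega,\omega\sigma)$. Since $K_u(t)=\min\{t,\sigma\}$, the point $(1/\omega,\sigma/\omega)$ lies in $\cG_T(u)$. Taking $t=\sigma$ in \eqref{eq:P} gives $2\kappa/\omega\geqslant1$.
\end{proof}

\subsection{Realization of the polygons}

The converse of Theorem \ref{th:polygon} combines the dyadic thinning that is standard for $K$-functionals \cite{BK} with Bang's choice of signs \cite{Bang}.

\begin{theorem}\label{th:realize}
Let $\sigma_1,\dots,\sigma_l\in\Sigma$ and $g_1,\dots,g_l>0$, and let
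\[
\cG:=\{(\varrho,\tau)\in\bR_+^2\mid\tau+\sigma_i\varrho\geqslant g_i,\ i=1,\dots,l\}.
\]
Then $12\,\cG\subset\cP(b)\subset\cG$ for some $b\in\bR^p$.
\end{theorem}

\begin{proof}
Let $u_i$ be a singular vector for $\sigma_i$, and put $h_i:=g_i/\sigma_i$. Give the index $i$ the label $(\lfloor\log_2g_i\rfloor,\lfloor\log_2h_i\rfloor)$. Let $J$ contain one index for each label that is maximal in the componentwise order. Then:

(a) for every $i$ there is $j\in J$ with $g_i\leqslant2g_j$ and $h_i\leqslant2h_j$;

(b) the numbers $g_j$, $j\in J$, lie in distinct intervals $[2^r,2^{r+1})$ with $r\in\mathbb Z$, and so do the numbers $h_j$.

Let $b:=2\sum_{j\in J}\epsilon_jh_ju_j$, where the signs $\epsilon_j$ maximize $\|b\|$. Reversing one sign does not increase the norm, so $\epsilon_j\langle b,u_j\rangle\geqslant2h_j$. Given $i$, take $j$ as in (a), and use $z=\epsilon_j\min\{\sigma_i,\sigma_j\}u_j$ in \eqref{eq:K}. This yields
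\[
K_b(\sigma_i)\geqslant\min\{2h_j\sigma_i,\,2g_j\}\geqslant g_i .
\]
Hence $\cP(b)\subset\cG$.

Now let $(\varrho,\tau)\in\cG$. Each $j\in J$ satisfies $g_j\leqslant2\tau$ or $h_j\leqslant2\varrho$. Let $x$ be the part of the sum defining $b$ over the indices with $g_j\leqslant2\tau$. Numbers in distinct dyadic intervals add up to at most three times the largest of them. So (b) gives $N(x)\leqslant12\tau$ and $\|b-x\|\leqslant12\varrho$.
\end{proof}

\begin{corollary}\label{cor:ridge}
Let $\cP'(b')$ be the Pareto region of the diagonal ridge problem
\[
\min_{\xi\in\bR^p}\{\|\xi\|\mid\|\operatorname{diag}(c_1,\dots,c_p)^{-1}\xi-b'\|\leqslant\varrho\}.
\]
For every $b$ there is $b'$ with $21\,\cP(b)\subset\cP'(b')\subset\cP(b)$. The same holds with the two problems interchanged.
\end{corollary}

\begin{proof}
The norm of the ridge problem is $N'(x)=\|\operatorname{diag}(c_1,\dots,c_p)x\|$. Its singular values are exactly the elements of $T=\{c_1,\dots,c_p\}$. By Proposition \ref{prop:ck} and Theorem \ref{th:polygon}, for both problems $T$ is a $\kappa_0$-grid consisting of singular values.

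For $b\neq0$, Theorem \ref{th:realize} gives $b''$ with $12\,\cG_T(b)\subset\cP'(b'')\subset\cG_T(b)$. Take $b'=\kappa_0b''$, and note that $12\kappa_0<21$. The argument is symmetric in the two problems.
\end{proof}

If the consecutive ratios of the $c_k$ exceed $4\kappa^2$, then by Corollary \ref{cor:grid} every $\kappa$-grid has at least $p$ points. The ridge problems show that this case occurs, so the number of slopes in Theorem \ref{th:polygon} cannot be reduced.

\begin{remark}
The function $\varphi(\lambda)$ is not rigid in this way, even for $p=2$. Fix $R>1$ and a large $L$, and set
\[
D:=\operatorname{conv}\{\pm(\zeta,L+\log\zeta)\mid R^{-1}\leqslant\zeta\leqslant R\},\quad
C:=\{(\zeta,\delta\eta)\mid(\zeta,\eta)\in D\},\quad b:=(0,1/\delta).
\]
Then $\Pi_{\lambda C}(b)=\lambda(\zeta,\delta\eta)$, where $(\zeta,\eta)$ maximizes $\eta-\lambda(\zeta^2+\delta^2\eta^2)/2$ over $D$. For $\lambda\in[R^{-2},R^2]$ and $\delta=0$, the unique maximizer has $\zeta=\lambda^{-1/2}$. So $\psi(\lambda)\to\sqrt\lambda$ on this interval as $\delta\downarrow0$. Approximating $C$ by symmetric polygons gives nuclear norm problems with the same behavior. Thus $\varphi$ need not be within a bounded factor of any function with a bounded number of affine pieces.
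\end{remark}

\subsection{Other norms for the residual}

Replace the Euclidean norm by an arbitrary norm $M$ in $\cP(b)$ and in the minimum defining $K_b$. Let the maps in \eqref{eq:ck} take values in $\{M=1\}$. Call $\sigma$ a singular value if $\partial N(u)\cap\sigma\partial M(u)\neq\emptyset$ for some $u$ with $M(u)=1$. For such $u$ we again have $N(u)=\sigma$ and $K_u(t)=\min\{t,\sigma\}$. Formulas \eqref{eq:P} and \eqref{eq:ends} and Lemma \ref{lm:susp} hold for $M$, with the same proofs.

\begin{theorem}\label{th:general}
For any two norms $N$ and $M$ on $\bR^p$, the set $\{c_1,\dots,c_p\}$ is a $2$-grid, and every singular value is within a factor $3$ of some $c_k$. Both constants are optimal.
\end{theorem}

\begin{proof}
Let $c_k<\alpha<t<\beta:=c_{k+1}$. Define $x_\alpha,x_\beta,y_\alpha,y_\beta$ as in Lemma \ref{lm:corner}, and let $u=x_\beta-x_\alpha=y_\alpha-y_\beta$. Since $\alpha<\beta$, Lemma \ref{lm:susp} gives a decomposition $u=\xi w+v$, possibly with $v=0$, such that
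\[
M(w)=1,\qquad N(w)\leqslant\alpha,\qquad\beta M(v)\leqslant N(v).
\]
From $|\xi|\leqslant M(u)+M(v)$ and $\beta M(v)\leqslant N(u)+\alpha|\xi|$ we deduce
\[
(\beta-\alpha)M(v)\leqslant N(u)+\alpha M(u),\qquad(\beta-\alpha)|\xi|\leqslant N(u)+\beta M(u).
\]
The choice $x=x_\alpha+\xi w$ gives $K_b(t)\leqslant N(x_\alpha)+\alpha|\xi|+tM(y_\beta)+tM(v)$. Insert the two bounds above, together with $N(u)\leqslant N(x_\alpha)+N(x_\beta)$ and $M(u)\leqslant M(y_\alpha)+M(y_\beta)$. The result is
\[
(\beta-\alpha)K_b(t)\leqslant(\beta+t)K_b(\alpha)+(t+\alpha)K_b(\beta).
\]
Letting $\alpha\downarrow c_k$, we obtain in the notation \eqref{eq:norm}
\begin{equation}\label{eq:general}
(1-a\theta)K_b(t)\leqslant(1+\theta)K_b(c_k)+(1+a)\theta K_b(c_{k+1}).
\end{equation}

Now repeat the proof of Theorem \ref{th:polygon} with \eqref{eq:general} in place of Lemma \ref{lm:corner}. By \eqref{eq:member},
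\[
\varepsilon(1-a\theta)\leqslant2(a\nu+\theta\mu+a\theta).
\]
Multiplying by $(\varepsilon+\mu)(\varepsilon+\nu)$ and using \eqref{eq:atheta} gives $\varepsilon^2(\varepsilon+1)\leqslant4\mu\nu(\varepsilon+1)$. So $\varepsilon\leqslant1$, which is the first claim.

Every singular value $\sigma$ lies in $[c_1,c_p]$. If $c_k<\sigma<c_{k+1}$, apply \eqref{eq:general} to its singular vector with $t=\sigma$. This gives $1\leqslant a+\theta+3a\theta$, and hence $\max\{a,\theta\}\geqslant1/3$.

For optimality, let $N(\xi,\eta)=|\xi|/3+|\eta|$ and $M(\xi,\eta)=\max\{|\xi/3+\eta|,|\xi+\eta|\}$. At $u=(0,1)$ the two norms have the common subgradient $(1/3,1)$, so $1$ is a singular value. The vectors $(1,0)$ and $(3,-2)$ show that $c_1\leqslant1/3$ and $c_2\geqslant3$. Consequently $(1/4,1/4)\in\cG_{\{c_1,c_2\}}(u)$, whereas $K_u(1)=1$.
\end{proof}

For example, let $N$ be the $\ell_q$-norm of the gradient on a connected graph with nonempty Dirichlet boundary, and let $M$ be the $\ell_q$-norm, where $1<q<\infty$. Theorem \ref{th:general} shows that every eigenvalue of the graph $q$-Laplacian is within a factor $3^q$ of one of its min-max eigenvalues $c_k^q$.

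\section{A level set method on a fixed grid for \eqref{CP}}

The implementation in \cite{MMS} begins with bisection in $\lambda$. A grid lets us bisect over a finite list that does not depend on $b$. We use the Lagrangian dual function
\[
D(\lambda):=\min_X\Big\{\|X\|_*+\frac{\|\cA X-b\|^2-\varrho^2}{2\lambda}\Big\}
=\|X(\lambda)\|_*+\frac{\varphi(\lambda)^2-\varrho^2}{2\lambda}\leqslant V(\varrho).
\]

\begin{algorithm}[!h]
\caption{Bisection on a grid for \eqref{CP}}\label{alg}
\begin{algorithmic}[1]
\Require A $\kappa$-grid $T=\{t_1<\dots<t_l\}$. Set $J=\{1,\dots,l\}$ and $\underline V=0$.
\While{$J\neq\emptyset$}
\State Let $j$ be a median element of $J$, and solve \eqref{LS} for $\lambda=\varrho/t_j$.
\State Set $\underline V\leftarrow\max\{\underline V,D(\lambda)\}$.
\State If $\varphi(\lambda)\leqslant\varrho$, delete all $i\geqslant j$ from $J$. Otherwise delete all $i\leqslant j$.
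\EndWhile
\State Return $X=0$ if $\underline V=0$, and $X=X(\kappa\varrho^2/\underline V)$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:alg}
Algorithm \ref{alg} solves at most $\log_2l+2$ subproblems, and its output satisfies
\[
\|\cA X-b\|\leqslant\sqrt3\,\kappa\varrho,\qquad\|X\|_*\leqslant\tfrac32\kappa V(\varrho).
\]
\end{proposition}

\begin{proof}
Each pass at least halves $J$, which gives the count. As a function of $1/\lambda$, $D$ is concave with supergradient $(\varphi(\lambda)^2-\varrho^2)/2$. So no deleted index has a larger value of $D$ than the index just evaluated. At termination, therefore, $\underline V\geqslant D(\varrho/t)$ for every $t\in T$.

The inequality $r^2-\varrho^2\geqslant2\varrho(r-\varrho)$ gives $D(\varrho/t)\geqslant K_b(t)-t\varrho$. Hence $(\varrho,\underline V)\in\cG_T(b)$, and so $(\kappa\varrho,\kappa\underline V)\in\cP(b)$. If $\underline V=0$, this says that $\|b\|\leqslant\kappa\varrho$. Otherwise, for $\lambda=\kappa\varrho^2/\underline V$, it gives $f_\lambda(X(\lambda))\leqslant\frac32\kappa^2\varrho^2$. Both bounds follow, since $\underline V\leqslant V(\varrho)$.
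\end{proof}

For $T=\{c_1,\dots,c_p\}$, both factors are less than $3$. The output may violate the constraint by the stated factor, and the algorithm needs a grid in advance. For the next two problem classes, a grid is explicit.

\subsection{Matrix regression problems}

Let $\cA X=AX$, where $A\in\bR^{r\times m}$ has ordinary singular values $s_1\geqslant\dots\geqslant s_r>0$. Here $p=rn$, but $r$ slopes suffice.

\begin{proposition}
We have
\[
\Sigma=\Big\{\Big(\sum_{i\in I}s_i^{-2}\Big)^{1/2}\ \Big|\ I\subset\{1,\dots,r\},\ 1\leqslant|I|\leqslant n\Big\}.
\]
With $W_j:=\sum_{i=\max\{1,j-n+1\}}^js_i^{-2}$, the singular values $\sqrt{W_1},\dots,\sqrt{W_r}$ form a $(1+\sqrt2)$-grid.
\end{proposition}

\begin{proof}
Rescaling $X$ in the definition shows that $\Sigma$ consists of the numbers $\sigma=\|AX\|$ with $X\neq0$ and $A^TAX\in\partial\|X\|_*$. For such $X$ we have $\sigma^2=\|X\|_*$.

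Let $X=U\Lambda R^T$ be a compact singular value decomposition. Every $G\in\partial\|X\|_*$ satisfies $GR=U$, so $A^TAU\Lambda=U$. The columns of $U$ are thus at most $n$ orthonormal eigenvectors of $A^TA$, with eigenvalues $1/\Lambda_{jj}$. Hence $\sigma^2=\operatorname{tr}\Lambda$ has the stated form. Conversely, any such choice of $U$ and $\Lambda$, with any $R$ having orthonormal columns, gives $A^TAX=UR^T\in\partial\|X\|_*$.

Now let $\sigma^2=\sum_{i\in I}s_i^{-2}$, and set $W_0=0$. The number $W_j$ is the largest admissible sum that uses only indices up to $j$. Take the first $j$ with $W_j\geqslant\sigma^2$. Then $I$ contains an index that is at least $j$, so
\[
\sigma^2\leqslant W_j\leqslant W_{j-1}+s_j^{-2}\leqslant2\sigma^2 .
\]
Proposition \ref{prop:ck} and Corollary \ref{cor:grid} apply with $\omega=\sqrt2$, and $\sqrt2\kappa_0=1+\sqrt2$.
\end{proof}

For $n=r$ and generic $A$, there are $2^r-1$ singular values but at most $r^2$ min-max values.

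\subsection{Matrix completion problems}

Let $\cA X=(X_{ij})_{(i,j)\in\Omega}$. A matching is a subset of $\Omega$ with no two entries in the same row or column. Let $\mu$ be the largest size of a matching.

\begin{proposition}
We have $\{\sqrt1,\dots,\sqrt\mu\}\subset\Sigma\subset[1,\sqrt\mu]$. The singular values $2^{i/2}$, for integers $0\leqslant i\leqslant\log_2\mu$, form a $(1+\sqrt2)$-grid.
\end{proposition}

\begin{proof}
Identify $\bR^p$ with the matrices supported on $\Omega$. These have rank at most $\mu$, because a nonzero minor contains a matching of its own size. If $u$ is singular with value $\sigma$, then $\|\sigma u\|_2=1$, so $1\leqslant\sigma\leqslant\sqrt\mu$.

The indicator matrix $Z$ of a matching of size $j$ satisfies $N^*(Z)=1$ and $N(Z)\leqslant j=\|Z\|^2$. Hence $Z/\sqrt j$ is singular with value $\sqrt j$. The last claim follows from Corollary \ref{cor:grid} with $\omega=\sqrt2$.
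\end{proof}

By Theorem \ref{th:realize}, the family of Pareto curves of a sampling pattern is therefore determined, up to an absolute factor, by the single number $\mu$.

\section{Conclusion and future work}

For general convex sets, the derivative bounds of \cite{MMS} describe the value functions exactly. For a fixed norm and operator, the $p$ min-max singular values describe all Pareto curves up to an absolute factor, as the ordinary singular values do for ridge regression.

Several questions remain. The best constant in Theorem \ref{th:polygon} lies between $1.52$ and $1.71$, and we have not optimized the constant $12$ in Theorem \ref{th:realize}. We have no efficient way to compute a small grid for a general $\cA$. We also do not know an exact analogue of Theorem \ref{th:converse} for sets symmetric about the origin.

\end{document}
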